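# Stability limits of delayed acceleration feedback in the linearized classical car-following model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamath, Jagannathan and Raina showed that Delayed Acceleration Feedback (DAF), applied with gain $0<\gamma<1$ at the reaction delay $\tau$, shrinks the stable region $\beta^*\tau<\pi/2$ of the Classical Car-Following Model (CCFM). We ask how large this region can be made, in the linearized model with known $\tau$, by any causal feedback of a vehicle's own acceleration whose $L^2$ gain is at most $\gamma$. For linear time-invariant feedback, we find the exact limit $B(\gamma)$, which increases from $\pi/2$ to about $3.64$. It is achieved by a single positive gain applied at a little over twice the reaction delay. We then prove that time-varying or nonlinear feedback can postpone the first failure of stabilization beyond $B(\gamma)$ if and only if $\gamma$ exceeds an explicit threshold $\gamma_*\approx0.636$. Lastly, for every value of $\beta^*\tau$, we construct a stabilizing linear periodic feedback of $L^2$ gain less than one, using fast modulation and a short sensing delay. Thus, the constraint $\gamma<1$ imposes a finite ceiling on linear time-invariant DAF, and none on periodic DAF.

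**Index Terms.** Car-following models, neutral delay equations, minimum-norm stabilization, periodic feedback.

## I. INTRODUCTION

A platoon obeying the CCFM [1] is locally stable when each vehicle satisfies $\beta^*\tau<\pi/2$, where $\tau$ is its reaction delay and $\beta^*$ its equilibrium sensitivity. Kamath *et al.* [2] added the term $\gamma\ddot x(t-\tau)$ to the acceleration of each vehicle. For $0<\gamma<1$, they found the stability condition
$$\beta^*\tau<\sqrt{1-\gamma^2}\,\arccos\gamma. \tag{1}$$
The right side decreases to zero as $\gamma\to1$, and they concluded that DAF is detrimental.

Two constraints enter this result. The first is the *neutral condition* $\gamma<1$, which makes the acceleration loop a contraction. The second is that the acceleration is read at the single instant $t-\tau$. In this paper, we keep the first, drop the second, and study how far (1) can be improved.

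### A. Related work on DAF and stabilization with bounded gain

DAF is known to help in human balancing [3] and in connected vehicles [4]. Stability tests for scalar neutral equations with two delays are reviewed in [5]. Ma *et al.* [6] optimize delay margins of first-order agents over proportional-derivative protocols. To our knowledge, neither the best neutral delay for the CCFM nor the optimum over all filters of a given gain has been determined.

Our question is one of minimum-norm strong stabilization. The closest work is that of Hara *et al.* [7], on rational plants and time-invariant controllers. They show that the small-gain bound is sharp under a condition on the rate of change of the phase, using first-order all-pass controllers. The inequality $\chi>0$ in Lemma 2 is a condition of this type. Here the plant and the controller both contain delays, so infinitely many possible root crossings must be excluded.

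Periodic controllers can improve gain margins [8], although there are strictly causal plants for which they cannot [9]. We ask instead whether they reduce the *norm* needed for stabilization. Our proofs use the orthogonality argument of Takeda and Bergen [10], harmonic transfer functions [11], the principle of vibrational control [12], and the construction of stable controllers from units of $H^\infty$ (see [13] for plants with delays).

### B. Our contributions

All results concern the linearized CCFM, with feedback designed for a known reaction delay. The *strength* of a feedback is its $L^2$ gain.

1. Linear time-invariant DAF of strength at most $\gamma<1$ can stabilize the model if and only if $\beta^*\tau<B(\gamma)$, with $B$ given by (5). One term $\gamma\ddot x(t-\sigma\tau)$, with an explicit $\sigma>2$, covers this entire range (Theorem 1).
2. If $\gamma\le\gamma_*$, no causal feedback of strength at most $\gamma$, even nonlinear or time-varying, stabilizes the model at $\beta^*\tau=B(\gamma)$. If $\gamma>\gamma_*$, nine delayed terms with periodic gains stabilize it at and slightly beyond that value (Theorem 2).
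3. Every value of $\beta^*\tau$ is stabilized by some linear periodic DAF of strength less than one. The feedback, its strength and its short delay depend on $\beta^*\tau$ (Theorem 3).

Section II sets up the problem, and Sections III–V prove these results in turn. Section VI gives numerical values, and Section VII concludes.

## II. MODELS

### A. The CCFM with general DAF

Let $x_i$ be the position of the $i^{th}$ vehicle on a single lane. We consider
$$\ddot x_i(t)=\alpha_i\frac{(\dot x_i(t))^m\,(\dot x_{i-1}-\dot x_i)(t-\tau_i)}{\big((x_{i-1}-x_i)(t-\tau_i)\big)^l}+(\Delta_i\ddot x_i)(t),$$
where $\Delta_i$ is a causal operator. We linearize the first term about a uniform flow with speed $\bar u$ and headways $\bar h_i$. The velocity deviations then satisfy
$$\dot v_i(t)=\beta_i^*(v_{i-1}-v_i)(t-\tau_i)+(\Delta_i\dot v_i)(t),\qquad \beta_i^*=\alpha_i\bar u^m/\bar h_i^{\,l}.$$
This system is a cascade, so it suffices to study one vehicle, with the vehicle ahead absorbed into a disturbance $d$. Measuring time in units of $\tau$ and writing $b=\beta^*\tau>0$, we obtain
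$$\dot v(t)-(\Delta\dot v)(t)+b\,v(t-1)=d(t). \tag{2}$$

### B. Strength and stability

Signals vanish for $t<0$, and a hat denotes the Laplace transform. Let $L^2=L^2(0,\infty)$ and $\mathcal V=\{v:\ v,\dot v\in L^2,\ v(0)=0\}$. We write $D=d/dt$, $(S_hv)(t)=v(t-h)$, $S=S_1$ and $j=\sqrt{-1}$. The operator $\Lambda=D+I$ is an isomorphism $\mathcal V\to L^2$.

A *DAF of strength at most $\gamma$* is a causal map $\Delta$ on real $L^2$ such that $\|\Delta y\|\le\gamma\|y\|$ for all $y$. Throughout, $0<\gamma<1$. The feedback of [2] is $\Delta=\gamma S$.

We say that $\Delta$ *stabilizes* $b$ if (2) has a solution in $\mathcal V$ for every $d\in L^2$. For linear $\Delta$, the operator $(I-\Delta)^{-1}$ is causal, so solutions are unique by the method of steps. Stabilization then means that $(I-\Delta)D+bS:\mathcal V\to L^2$ is an isomorphism. In particular, *the set of values of $b$ stabilized by a linear DAF is open.*

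We compare three classes:

- *time-invariant* DAF, which multiplies $\hat y$ by an analytic function $\hat\Delta$ with $|\hat\Delta|\le\gamma$ on $\operatorname{Re}s>0$;
- *periodic* DAF, which is linear and commutes with some $S_h$, $h>0$;
- *all* DAF.

The *critical value* of a class is the supremum of those $\bar b$ for which every $b\in(0,\bar b)$ is stabilized by some member of strength at most $\gamma$. This defines
$$b_{\rm ti}(\gamma)\le b_{\rm per}(\gamma)\le b_{\rm all}(\gamma).$$

## III. TIME-INVARIANT FEEDBACK

In this section, we first locate the frequencies at which DAF can create an imaginary root. We then exhibit the best feedback and prove that it is optimal.

### A. Frequency bands

For time-invariant DAF, the characteristic equation of (2) is $W(s)=\hat\Delta(s)$, where
$$W(s)=1+\frac{be^{-s}}{s},\qquad |W(j\omega)|^2=\cos^2\omega+\Big(\sin\omega-\frac b\omega\Big)^2 .$$
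For $n\ge0$, let $I_n=\{\omega\in(2n\pi,(2n+1)\pi):|\cos\omega|\le\gamma\}$. On these bands, put
$$r(\omega)=\sqrt{\gamma^2-\cos^2\omega}\le\gamma\sin\omega,\qquad b_\pm(\omega)=\omega\big(\sin\omega\pm r(\omega)\big).$$
For $\omega>0$, we then have
$$|W(j\omega)|\le\gamma\iff\omega\in\textstyle\bigcup_nI_n\ \text{ and }\ b_-(\omega)\le b\le b_+(\omega), \tag{3}$$
and likewise with strict inequalities. Define
$$B(\gamma)=\max_{I_0}b_+,\qquad A(\gamma)=\min_{I_1}b_-. \tag{4}$$
Let $\bar\omega=2.0287\ldots$ be the root of $\tan\omega=-\omega$ in $(\pi/2,\pi)$.

**Lemma 1:** *There is a unique $\omega_0\in(\pi/2,\bar\omega)$ with $-\cos\omega_0\sqrt{1+\omega_0^2}=\gamma$, and*
$$B(\gamma)=\omega_0(\sin\omega_0-\omega_0\cos\omega_0). \tag{5}$$
*The function $B$ increases from $\pi/2$ to $2\bar\omega\sin\bar\omega=3.639\ldots$. Moreover, there is $\gamma_*\in(0,1)$ such that $B(\gamma)\le A(\gamma)$ if and only if $\gamma\le\gamma_*$.*

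*Proof:* Differentiation gives
$$b_\pm'=(\sin\omega\pm r)\Big(1\pm\frac{\omega\cos\omega}{r}\Big). \tag{6}$$
Thus $b_+$ increases for $\omega\le\pi/2$. For $\omega>\pi/2$ in $I_0$, its derivative has the sign of $\gamma-|\cos\omega|\sqrt{1+\omega^2}$. The subtracted term increases on $(\pi/2,\pi)$ and equals $1$ at $\bar\omega$. This proves (5).

By (4), $B$ is continuous and strictly increasing, with the stated limits. Similarly, $A$ is continuous and strictly decreasing. It tends to $5\pi/2$ as $\gamma\to0$, and $A(\gamma)\le5\pi(1-\gamma)/2$. Hence the two graphs cross exactly once. $\square$

### B. The optimal acceleration delay

Set
$$\theta=\frac{\pi-\arctan\omega_0}{\omega_0},\qquad\sigma=1+\theta,\qquad g(s)=\gamma e^{-\sigma s}. \tag{7}$$
Since $\omega_0<\bar\omega$, we have $\theta>1$. The feedback $\gamma S_\sigma$ has characteristic function
$$f(s)=s\big(W(s)-g(s)\big)=s(1-\gamma e^{-\sigma s})+be^{-s}.$$

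**Lemma 2:** *If $0<b<B(\gamma)$, then $f$ has no zero in $\operatorname{Re}s\ge0$. If $b=B(\gamma)$, its only zeros there are $\pm j\omega_0$, and*
$$(W-g)'(j\omega_0)=-\chi\,g(j\omega_0)\quad\text{for some }\chi>0. \tag{8}$$

*Proof:* Let $\eta=(\theta-1)\omega_0=\pi-\omega_0-\arctan\omega_0$, which lies in $(0,\pi/4)$. The equation for $\omega_0$ becomes $\gamma=\cos\eta-\omega_0\sin\eta$. Therefore $1-\gamma>\omega_0\sin\eta>\eta>\theta-1$, and
$$\gamma\theta<(2-\theta)\theta<1. \tag{9}$$

Note that $f(0)\ne0$. For $\omega>0$, the equation $f(j\omega)=0$ is equivalent to
$$\cos\omega-\gamma\cos\theta\omega=0,\qquad b=\omega(\sin\omega+\gamma\sin\theta\omega). \tag{10}$$
By (5) and (7), the pair $(\omega_0,B(\gamma))$ solves (10).

At any solution of the first equation in $(0,\pi)$, we have $\gamma|\sin\theta\omega|=r(\omega)\le\gamma\sin\omega$. The derivative of its left side is then at most $-(1-\gamma\theta)\sin\omega<0$. Hence $\omega_0$ is its only solution in $(0,\pi)$.

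It remains to treat $\omega>\omega_0$. The first equation in (10) implies
$$(\sin\omega+\gamma\sin\theta\omega)(\sin\omega-\gamma\sin\theta\omega)=1-\gamma^2$$
and $|\sin\omega-\gamma\sin\theta\omega|=|e^{j\omega}-\gamma e^{j\theta\omega}|$. Every solution of (10) thus satisfies
$$\frac{(1-\gamma^2)^2}{b^2}=\frac{(1-\gamma)^2+4\gamma\sin^2\big((\theta-1)\omega/2\big)}{\omega^2}.$$
For $x>\eta/2$, we have $|\sin x|/x<\sin(\eta/2)/(\eta/2)$. So the right side is smaller at every $\omega>\omega_0$ than at $\omega_0$, and such solutions have $b>B(\gamma)$.

Zeros of $f$ in $\operatorname{Re}s\ge0$ satisfy $|s|\le b/(1-\gamma)$. As none lies on the imaginary axis, their number is constant for $0<b<B(\gamma)$. For small $b$, the only zero near the origin is $-b/(1-\gamma)+O(b^2)$, so this number is zero. By continuity, there is no zero in $\operatorname{Re}s>0$ at $b=B(\gamma)$ either.

Finally, let $b=B(\gamma)$ and $F(s)=e^sW(s)=e^s+b/s$. From (5),
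$$F(j\omega_0)=(1+j\omega_0)\cos\omega_0,\qquad F'(j\omega_0)=(1+j\omega_0)\frac{\sin\omega_0}{\omega_0}.$$
Since $W=g$ at $j\omega_0$, equation (8) follows with
$$\chi=-\frac{\tan\omega_0}{\omega_0}-\theta=\frac{\sin\omega_0}{r(\omega_0)}-\theta\ge\frac1\gamma-\theta.$$
This is positive by (9). $\square$

**Theorem 1:** *The feedback $\gamma S_\sigma$ stabilizes every $b\in(0,B(\gamma))$. No time-invariant DAF of strength at most $\gamma$ stabilizes any $b\ge B(\gamma)$. In particular, $b_{\rm ti}(\gamma)=B(\gamma)$.*

*Proof:* Let $b<B(\gamma)$. By Lemma 2 and the bound $|f(s)|\ge(1-\gamma)|s|-b$, the function $(s+1)/f(s)$ is bounded on $\operatorname{Re}s\ge0$. This proves the first claim.

For every $b>\pi/2$, the function $W$ has a zero
$$s_0=-y\cot y+jy,\qquad\text{where } y\in(\pi/2,\pi)\ \text{ solves }\ \frac{y\,e^{-y\cot y}}{\sin y}=b. \tag{11}$$
Note that $\operatorname{Re}s_0>0$.

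Now let $b>B(\gamma)$, and consider the rectangle $\varepsilon\le\operatorname{Re}s\le1/\varepsilon$, $|\operatorname{Im}s|\le2\pi$. For small $\varepsilon$, it contains $s_0$, and $|W|>\gamma$ on its boundary:

- on the left side, by (3), (4) and the pole of $W$ at $0$;
- on the horizontal sides, because $\operatorname{Re}W>1$ there;
- on the right side, because $W$ is close to $1$.

By Rouché's theorem, $W-\hat\Delta$ has a zero in the rectangle. Whenever (2) has a solution in $\mathcal V$, the transform $\hat d$ vanishes at that zero. Hence $b$ is not stabilized. The value $b=B(\gamma)$ is excluded by openness. $\square$

### C. Discussion

1. The conclusion of [2] depends on the equality of the two delays. The same positive gain, applied at delay $\sigma\tau$, enlarges the stable region for every $\gamma\in(0,1)$.
2. The delay $\sigma$ does not depend on $\beta^*$. Theorem 1 therefore also settles the robust problem of [2] over all time-invariant DAF. An uncertainty interval $[\underline\beta^*,\overline\beta^*]\subset(0,\infty)$ can be covered by one such feedback of strength at most $\gamma$ if and only if $\overline\beta^*\tau<B(\gamma)$.

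## IV. THE THRESHOLD FOR TIME-VARYING FEEDBACK

Time-invariant feedback is limited by the band $I_0$ alone. Time-varying feedback can also move energy to the band $I_1$ and back. We show that this raises the critical value exactly when $|W|<\gamma$ somewhere in $I_1$ at $b=B(\gamma)$.

**Theorem 2:**

*(i) If $\gamma\le\gamma_*$, no DAF of strength at most $\gamma$ stabilizes any $b\in[B(\gamma),A(\gamma)]$. Hence $b_{\rm all}(\gamma)=b_{\rm per}(\gamma)=B(\gamma)$.*

*(ii) If $\gamma>\gamma_*$, there is a periodic DAF of strength at most $\gamma$ that stabilizes a neighborhood of $B(\gamma)$. It has the form*
$$(\Delta y)(t)=\sum_{k=-4}^4\gamma_k(t)\,y(t-\sigma-k/4),$$
*where the $\gamma_k$ are trigonometric polynomials with $\sum_k\sup_t|\gamma_k(t)|<1$. Hence $b_{\rm per}(\gamma)>B(\gamma)$.*

All nine delays in (ii) exceed the reaction delay, since $\sigma>2$.

*Proof of (i):* On the bands, $b_-(\omega+2\pi)>b_-(\omega)$. Thus (3) and (4) give $|W(j\omega)|\ge\gamma$ for all $\omega\neq0$. Take $d(t)=\operatorname{Re}e^{-s_0t}$, with $s_0$ from (11), and suppose that $v\in\mathcal V$ solves (2).

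The signal $w=\dot v+bSv$ has transform $sW(s)\hat v(s)$. Hence $\|w\|\ge\gamma\|\dot v\|$ and $\langle w,d\rangle=\operatorname{Re}\hat w(s_0)=0$. It follows that
$$\|\Delta\dot v\|^2=\|w-d\|^2\ge\gamma^2\|\dot v\|^2+\|d\|^2,$$
which contradicts the bound on the strength. $\square$

*Proof of (ii):* Fix $b=B(\gamma)$, so that $A(\gamma)<b<5\pi/2$. The region strictly between the graphs of $b_-$ and $b_+$ over $I_1$ is connected. Its projection on the $b$-axis has infimum $A(\gamma)$ and contains $5\pi/2$. By (3), there is therefore $\omega_1\in I_1$ with
$$|W(j\omega_1)|<\gamma. \tag{12}$$
Put $\nu=\omega_1-\omega_0$ and $x_\pm=\omega_0\pm\nu/2$. Then $\nu>2\omega_0$, because $3\bar\omega<2\pi$. Also, $|x_-|<x_+<2\pi$.

*Step 1: the feedback.* The operators
$$(J_hy)(t)=\cos\big(\nu(t+\tfrac h2)\big)y(t+h)-\cos\big(\nu(t-\tfrac h2)\big)y(t-h)$$
are skew-adjoint on $L^2(\mathbb R)$. So is $J=J_{1/2}-2\cos(x_-/4)J_{1/4}$. It acts on exponentials by
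$$Je^{st}=\sum_\pm p(s\pm j\nu/2)\,e^{(s\pm j\nu)t},\qquad p(s)=2\sinh\tfrac s4\,\big(\cosh\tfrac s4-\cos\tfrac{x_-}4\big).$$
By construction,
$$p(jx_-)=0,\qquad p(jx_+)=j\kappa\quad\text{with }\kappa\in\mathbb R\setminus\{0\}. \tag{13}$$
Define
$$\Delta_\varepsilon=\gamma\big(1+\tfrac14\varepsilon^4\|J\|^4\big)^{-1/2}S_\sigma\big(I+\varepsilon J+\tfrac12\varepsilon^2J^2\big).$$
The product of the last factor with its adjoint is $I+\varepsilon^4J^4/4$. Hence $\Delta_\varepsilon$ has strength at most $\gamma$. It has the stated form, with $\sum_k\sup|\gamma_k|=\gamma+O(\varepsilon)$.

*Step 2: reduction to an infinite matrix.* Write $s_n=s+jn\nu$, and associate with a signal $y$ the vector $\mathbf y(s)=(\hat y(s_n))_{n\in\mathbb Z}$. Then $J$ is represented by the tridiagonal matrix with zero diagonal and
$$\mathbf J_{n,n+1}=\mathbf J_{n+1,n}=p(s_n+j\nu/2),$$
while $\gamma S_\sigma$ is represented by $\operatorname{diag}g(s_n)$. Let $\boldsymbol\Delta_\varepsilon(s)$ be the resulting operator on $\ell^2(\mathbb Z)$. With $z=\Lambda v$, equation (2) reads $\mathbf M_\varepsilon\mathbf z=\mathbf d$, where
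$$\mathbf M_\varepsilon(s)=\operatorname{diag}\frac{f(s_n)}{s_n+1}-\big(\boldsymbol\Delta_\varepsilon(s)-\boldsymbol\Delta_0(s)\big)\operatorname{diag}\frac{s_n}{s_n+1}.$$

It suffices to bound $\mathbf M_\varepsilon(s)^{-1}$ uniformly on $\operatorname{Re}s\ge0$. Indeed, define $\hat z(s)$ as component $0$ of $\mathbf M_\varepsilon(s)^{-1}\mathbf d(s)$. Replacing $s$ by $s+j\nu$ merely shifts the indices, so component $n$ equals $\hat z(s_n)$. For $x>0$,
$$\int_{\mathbb R}|\hat z(x+j\omega)|^2d\omega=\int_0^\nu\big\|(\mathbf M_\varepsilon^{-1}\mathbf d)(x+j\omega)\big\|^2d\omega\le\text{const}\cdot\|d\|^2 .$$
The Paley–Wiener theorem gives $z\in L^2$, and $v=\Lambda^{-1}z$ solves (2).

*Step 3: the critical root.* Since $\|\mathbf J(s)\|=O(e^{\operatorname{Re}s/2})$ and $\sigma>1$, we have $\mathbf M_\varepsilon-\mathbf M_0=O(\varepsilon)$ uniformly on $\operatorname{Re}s\ge0$. By Lemma 2, for small $\varepsilon$ the required bound holds outside fixed small discs about the points $\pm j\omega_0+jn\nu$. By shifting and conjugation, only the disc about $j\omega_0$ needs attention.

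Since $\nu>2\omega_0$, the diagonal entries of $\mathbf M_0$ with $n\ne0$ are uniformly bounded away from zero on this disc. Invertibility is thus decided by the scalar Schur complement at index $0$. This equals $\varphi_\varepsilon(s)\,s/(s+1)$, where $\varphi_\varepsilon$ is analytic and, uniformly on the disc,
$$\varphi_\varepsilon(s)=W(s)-g(s)-\varepsilon^2g(s)\sum_\pm p(s\pm j\nu/2)^2\Big[\frac12+\frac{g}{W-g}(s\pm j\nu)\Big]+O(\varepsilon^3).$$
Here the term $1/2$ comes from the diagonal of $\mathbf J^2/2$, and the other term from eliminating the indices $\pm1$.

By Rouché's theorem, $\varphi_\varepsilon$ has exactly one zero in the disc. By (8) and (13), this zero is
$$j\omega_0+\frac{\varepsilon^2\kappa^2}{2\chi}\cdot\frac{W+g}{W-g}(j\omega_1)+O(\varepsilon^3).$$
Its real part is
$$\frac{\varepsilon^2\kappa^2}{2\chi}\cdot\frac{|W(j\omega_1)|^2-\gamma^2}{|W(j\omega_1)-g(j\omega_1)|^2}+O(\varepsilon^3),$$
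which is negative for small $\varepsilon>0$, by (12). By compactness, $\mathbf M_\varepsilon^{-1}$ is bounded on the closed right half of the disc. Thus $\Delta_\varepsilon$ stabilizes $B(\gamma)$ and, by openness, a neighborhood of it. $\square$

## V. PERIODIC FEEDBACK FOR ARBITRARY REACTION DELAYS

We now show that the ceiling $3.639\ldots$ has no analogue for periodic feedback.

**Theorem 3:** *For every $b>0$, there are $h>0$ and a periodic DAF $\Delta'$ of strength less than one such that $S_h\Delta'$ stabilizes $b$. Consequently, $b_{\rm per}(\gamma)\to\infty$ as $\gamma\to1$.*

We work with the operator $C=b(I-\Delta')^{-1}$. The strength condition holds if $\langle Ce,e\rangle\ge b\|e\|^2$ for all $e$. We build such a $C$ that, after averaging in closed loop, acts as a time-invariant controller free of this constraint.

### A. Two preparatory lemmas

Call a bounded operator $X$ on $L^2$ *good* if $D+X:\mathcal V\to L^2$ is an isomorphism. Write $X_n\rightsquigarrow X$ if
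$$\sup_n\|X_n\|<\infty\quad\text{and}\quad\|\Lambda^{-1}(X_n-X)\Lambda^{-1}\|\to0,$$
where the norms are operator norms on $L^2$.

**Lemma 3:** *If $X$ is good and $X_n\rightsquigarrow X$, then $X_n$ is good for large $n$.*

*Proof:* Let $G=(D+X)^{-1}$ and $E_n=X_n-X$. Since
$$G=\Lambda^{-1}\big(I+(I-X)G\big)=\big(I+G(I-X)\big)\Lambda^{-1},$$
we have $\|GE_nG\|\to0$, and so $\|(E_nG)^2\|\to0$. Hence $I+E_nG$ is eventually invertible. Finally, $D+X_n=(I+E_nG)(D+X)$. $\square$

**Lemma 4:** *For every $k>0$, there is a real, causal, time-invariant operator $Q$ such that $(s+1)\hat Q(s)$ is bounded on $\operatorname{Re}s\ge0$ and $kS+QS^2$ is good.*

*Proof:* The function $\psi(t)=k\mathbf 1_{t>1}-(1-e^{-t})/t$ has transform $ke^{-s}/s-\log(1+1/s)$. Take a smooth cutoff $\zeta$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. The transform $\Phi$ of $\zeta\psi$ is entire and bounded on $\operatorname{Re}s\ge0$. Define
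$$\hat Q(s)=e^{2s}\big((s+1)e^{\Phi(s)}-s-ke^{-s}\big).$$

Two integrations by parts give $\Phi(s)=(ke^{-s}-1)/s+O(|s|^{-2})$. Thus $\hat Q=O(1/|s|)$ on $0\le\operatorname{Re}s\le1$.

The function $(1-\zeta)\psi$ is smooth, vanishes on $[0,2]$, and has a bounded second derivative. Hence, for $\operatorname{Re}s\ge1$,
$$(s+1)e^{\Phi(s)}=s\exp\Big(\frac{ke^{-s}}s+O\Big(\frac{e^{-2\operatorname{Re}s}}{|s|^2}\Big)\Big).$$
So $\hat Q=O(1/|s|)$ there as well. The operator $D+kS+QS^2$ has symbol $(s+1)e^{\Phi(s)}$, and is therefore an isomorphism. $\square$

### B. Construction and proof of Theorem 3

Let $k=b+1$, and take $Q$ from Lemma 4. We use four parameters, to be chosen in this order:
$$\mu\in\tfrac\pi4+2\pi\mathbb N\ \text{ large},\qquad\delta\in(0,\tfrac16)\ \text{ small},\qquad\xi\in2\pi\mathbb N\ \text{ large},\qquad\Omega\ \text{ large}.$$
Identifying functions with multiplication operators, put
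$$a=\cos\mu t,\qquad a_1=\cos\mu(t-1),\qquad c=\cos\xi t,\qquad q=\delta(2+ac).$$
Let $H_\rho=D(D+\rho)^{-1}$ for $\rho>0$, and let $H=H_{\sqrt\xi}$. Define
$$Z=\frac{16\|Q\|^2}{\delta^2}H-\frac8\delta\,Q\,a_1c\,H,\qquad C=kI+Z+\Omega\sqrt q\,H_\Omega\sqrt q. \tag{14}$$
The operator $C$ is causal, has period $8$, and is bounded on both $L^2$ and $\mathcal V$.

*Step 1: the strength is less than one.* By Parseval's identity, $\langle H_\rho e,e\rangle=\|H_\rho e\|^2$. So the last term of $C$ has a nonnegative quadratic form. With $x=4\|Q\|\|He\|/\delta$, we also have
$$\langle Ze,e\rangle\ge x^2-2x\|e\|\ge-\|e\|^2.$$
Therefore $\langle Ce,e\rangle\ge b\|e\|^2$. It follows that $\|I-\varepsilon C\|<1$ for small $\varepsilon>0$, so $C$ has a causal periodic inverse. Set $\Delta'=I-bC^{-1}$. Then
$$\|\Delta'Ce\|^2=\|Ce-be\|^2\le\|Ce\|^2-b^2\|e\|^2\le\Big(1-\frac{b^2}{\|C\|^2}\Big)\|Ce\|^2.$$
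Thus $\|\Delta'\|<1$. Moreover, $(I-\Delta')D+bS=bC^{-1}(D+CS)$. Steps 2–5 choose the parameters so that $CS$ is good.

*Step 2: an exact change of variables.* We first study the operator obtained from $D+CS$ by replacing $\Omega H_\Omega$ with $D$, namely
$$\mathcal L=D+\big(k+Z+qD+\tfrac12\dot q\big)S.$$
Let $N_0=I+2\delta S$ and $T=\delta N_0^{-1}aS$, so that $\|T\|<1/4$. Since $\xi\in2\pi\mathbb N$, both $c$ and $\dot c$ commute with $S$, $N_0$ and $T$. Hence
$$\mathcal L=N_0\big[(I+cT)D+\tfrac12\dot c\,T\big]+\big(k+\tfrac12\delta\dot ac+Z\big)S.$$

Call a bounded operator *regular* if it preserves $\mathcal V$ and its commutator with $D$ is bounded on $L^2$. The operator $T$ is regular, with $[D,T]=\delta N_0^{-1}\dot aS$. Define
$$U=(I+cT)^{-1/2}=\sum_{n\ge0}\binom{-1/2}{n}c^nT^n,\qquad R=\sum_{n\ge1}\binom{-1/2}{n}c^n[D,T^n].$$
Both series converge, since $\|[D,T^n]\|\le n\|T\|^{n-1}\|[D,T]\|$. The operators $U$ and $U^{-1}=(I+cT)U$ are regular, and termwise differentiation gives $[D,U]=-\frac12\dot c\,TU^3+R$. Consequently,
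$$U\big[(I+cT)D+\tfrac12\dot c\,T\big]U=D+U^{-1}R.$$
The term $\dot c$, which has size $\xi$, has cancelled. We obtain $UN_0^{-1}\mathcal LU=D+X$, where
$$X=X_0+UN_0^{-1}ZSU,\qquad X_0=U^{-1}R+UN_0^{-1}\big(k+\tfrac12\delta\dot ac\big)SU. \tag{15}$$
For fixed $\mu$ and $\delta$, the norm of $X$ is bounded uniformly in $\xi$.

*Step 3: averaging over the fast frequency.* Let $Y'$ be a fixed regular operator, and let $\omega\ne0$. Then
$$j\omega\,e^{j\omega t}Y'\Lambda^{-1}=De^{j\omega t}Y'\Lambda^{-1}-e^{j\omega t}DY'\Lambda^{-1}.$$
Since $I-H_\rho=\rho(D+\rho)^{-1}$, we have for $\rho\ge1$
$$\|(I-H_\rho)e^{j\omega t}Y'\Lambda^{-1}\|=O(\rho/|\omega|),\qquad\|H_\rho Y'\Lambda^{-1}\|=O(1/\rho). \tag{16}$$

Consider series $Y=\sum_nc^nY_n$ with $\sum_n\|Y_n\|<\infty$, whose coefficients are regular, independent of $\xi$, and commute with all smooth $1$-periodic functions. Such series form an algebra containing $U$, $N_0^{-1}$ and $X_0$. Let $\overline Y$ be obtained by replacing each $c^n$ with its mean.

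Uniformly in $\xi$, the difference $Y-\overline Y$ is a norm limit of finite sums of terms $e^{jn\xi t}Y'$ with $n\ne0$. Applying (16) with $\rho=1$ and with $\rho=\sqrt\xi$, we get, as $\xi\to\infty$,
$$Y\rightsquigarrow\overline Y,\qquad\big\|\big(HY-(Y-\overline Y)\big)\Lambda^{-1}\big\|\to0. \tag{17}$$

The second relation lets us replace $HSU$ in (15) by $S(U-\overline U)$. Further, $Q=Q_1\Lambda^{-1}=\Lambda^{-1}Q_1$ with $Q_1$ bounded. So the first relation can be applied separately to the factors on either side of $Q$. This yields $X\rightsquigarrow X_{\mu,\delta}$, where
$$X_{\mu,\delta}=\overline{X_0}+\frac{16\|Q\|^2}{\delta^2}\,\overline{(U-\overline U)N_0^{-1}S(U-\overline U)}-\frac8\delta\,\overline U N_0^{-1}Q\,a_1S\,\overline{cU}.$$

*Step 4: choosing $\mu$, $\delta$ and $\xi$.* Fix $\mu$ and let $\delta\to0$. In the norm $\sum_n\|Y_n\|$,
$$U=I-\tfrac\delta2\,c\,aS+O(\delta^2),\qquad R=O(\delta),\qquad N_0=I+O(\delta).$$
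The mean of $c^2$ is $1/2$. So $X_{\mu,\delta}$ converges in norm to
$$X_\mu=kS+2\|Q\|^2\,aS^2aS+2Q\,a_1SaS.$$

Put $w_\mu=\cos2\mu(t-1)$. We have $2a_1^2=1+w_\mu$. Because $\cos2\mu=0$, we also have $2a(t)a(t-2)=w_\mu(t)$. Therefore
$$X_\mu=kS+QS^2+Q\,w_\mu S^2+\|Q\|^2w_\mu S^3.$$
By (16) with $\rho=1$, we have $X_\mu\rightsquigarrow kS+QS^2$ as $\mu\to\infty$. This limit is good by Lemma 4.

We now apply Lemma 3 three times. We fix $\mu$ so that $X_\mu$ is good, then $\delta$ so that $X_{\mu,\delta}$ is good, and then $\xi$ so that $X$ is good. With these choices, $\mathcal L:\mathcal V\to L^2$ is an isomorphism.

*Step 5: choosing $\Omega$.* On $\mathcal V$, we have $\Omega H_\Omega=D-H_\Omega D$. Hence
$$D+CS=\big(I-\sqrt q\,H_\Omega D\sqrt q\,S\mathcal L^{-1}\big)\mathcal L. \tag{18}$$
Write $\mathcal L=ND+K$, with $N=I+qS$ and $K=(k+Z+\dot q/2)S$. Both $N^{-1}$ and $K$ are regular, and $D\mathcal L^{-1}=N^{-1}-N^{-1}K\mathcal L^{-1}$. It follows that
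$$D\sqrt q\,S\mathcal L^{-1}=\sqrt q\,SN^{-1}+K',$$
where $K':L^2\to\mathcal V$ is bounded and independent of $\Omega$. In particular, $\|H_\Omega K'\|=O(1/\Omega)$.

Since $0<q\le3\delta$, the operator subtracted from $I$ in (18) has norm at most
$$\frac{3\delta}{1-3\delta}+O(1/\Omega).$$
This is less than one for large $\Omega$. So $CS$ is good, and $\Delta'$ stabilizes $b$.

*Step 6: inserting a delay.* Let $\Delta=S_h\Delta'$, which has the same strength as $\Delta'$. Then
$$b(I-\Delta)^{-1}-C=(I-\Delta)^{-1}(S_h-I)(C-bI).$$
Since $\|(S_h-I)v\|\le h\|\dot v\|$, the right side is $O(h)$ as a map $\mathcal V\to L^2$. So $D+b(I-\Delta)^{-1}S$ is an isomorphism for small $h>0$, and $\Delta$ stabilizes $b$.

Finally, fix $\bar b>1$. By openness and compactness, finitely many such feedbacks cover $[1,\bar b]$. Their largest strength is less than one, and Theorem 1 covers $(0,1)$. Hence $b_{\rm per}(\gamma)\ge\bar b$ for all $\gamma$ close enough to $1$. $\square$

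## VI. NUMERICAL COMPUTATIONS

By (6), $A(\gamma)=\omega(\sin\omega-\omega\cos\omega)$, where $\omega\in(2\pi,5\pi/2)$ solves $\cos\omega\sqrt{1+\omega^2}=\gamma$. The table gives rounded values of this formula and of (1), (5) and (7). The proofs do not use these values.

| $\gamma$ | Critical value (1) of [2] | Optimal value $B(\gamma)$ | Delay ratio $\sigma$ | $A(\gamma)$ |
|---|---|---|---|---|
| $\to0$ | 1.57 | 1.57 | 2.36 | 7.85 |
| 0.25 | 1.28 | 2.05 | 2.24 | 5.88 |
| 0.5 | 0.91 | 2.56 | 2.14 | 3.91 |
| $\gamma_*\approx0.636$ | 0.68 | 2.84 | 2.10 | 2.84 |
| 0.75 | 0.48 | 3.09 | 2.07 | 1.95 |
| 0.9 | 0.20 | 3.42 | 2.03 | 0.78 |
| $\to1$ | 0 | 3.64 | 2 | 0 |

At $\gamma=0.5$, changing only the acceleration delay raises the critical value from $0.91$ to $2.56$. By Theorem 2, no causal feedback of that strength raises it further.

## VII. CONCLUDING REMARKS

We determined the largest stable region that linear time-invariant DAF of a given strength can give the linearized CCFM, and showed that one positive delayed term achieves it. This term has the best critical value among all causal feedbacks exactly when $\gamma\le\gamma_*$. Above that threshold, periodic feedback does better, and its critical value grows without bound as $\gamma\to1$.

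These results do not address string stability or ride quality. Theorem 3 is an existence result, and its fast modulation is not proposed as a vehicle controller.

Two questions remain open. The first is the value of $b_{\rm per}(\gamma)$ for $\gamma_*<\gamma<1$, including whether it is always finite. The second is whether, for $\gamma\le\gamma_*$, time-varying feedback can stabilize some $b>A(\gamma)$, beyond the interval excluded by Theorem 2.
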